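# Multi-Path Loops with Invertible Polynomial Assignments and Disequality Guards Reduce to Single-Path Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that compute all polynomial invariants of a multi-path loop usually begin by discarding its guards. We keep the guards. We consider non-deterministic programs over the rationals with arbitrary control flow, in which every assignment is a polynomial map with a polynomial inverse and every guard is a polynomial disequality $P\neq0$. For $m$ variables, we prove that the invariant ideals are determined by finitely many sequences of at most $m$ single-path loops. We also prove that a program with an infinite execution from a given rational state has an ultimately periodic one. Invariant generation and termination from a given state therefore reduce to the single-path case. For invertible affine assignments, both problems are Turing equivalent to the Skolem problem. For invertible triangular polynomial assignments, we solve both without an oracle. The invariant ideals become uncomputable if either equality guards or non-invertible affine assignments are admitted.

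## 1 Introduction

A natural way to analyze a multi-path loop is to solve single-path loops and combine the results until a fixed point is reached. Humenberger, Jaroschek and Kovács [17] follow this plan for loops whose branches have closed forms, and state that the number of rounds is at most the number of variables. They ignore all guards, and name the use of loop conditions as their first direction for future work.

There are two obstacles. First, iterating each branch on its own is not enough, even without guards. For the branches $x:=-x$ and $x:=1-x$, the iteration of [17] never stops (Example 20). Second, guards change the invariants, and decide which cycles can be repeated at all. Even for one linear branch with one guard $x_1\neq0$, this is the *Skolem problem*: does a given linear recurrence sequence over $\mathbb Q$ have a zero? With several branches, the guards might conceivably stop every periodic execution and let an aperiodic one through. No single-path loop would reveal such behaviour.

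We show that this cannot happen when the assignments have polynomial inverses and the guards are polynomial disequalities. For these programs we prove the following.

1. The invariant ideals are those of finitely many path schemes $u_0w_1^*u_1\cdots w_d^*u_d$, where $d$ is at most the number of variables (Theorem 16). This gives a terminating algorithm relative to a solver for guarded single-path loops (Theorem 17).
2. If some execution from a rational state is infinite, then some ultimately periodic one is (Theorem 18).
3. If every cycle is P-solvable, all polynomial invariants can be computed, and termination from a rational state decided, with an oracle for the Skolem problem. For affine programs both tasks are equivalent to that problem. For triangular programs no oracle is needed (Corollary 19).

A recent preprint [29] announces that the Skolem problem is decidable. We do not use it, but it would remove the oracle from the third result. We do not solve the single-path problem for arbitrary polynomial assignments.

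The main idea is to factor the guards $p$-adically. Some factors are affine in the number of times each cycle has been taken. They behave like the zero boundary of a counter, and an execution can drift away from them. The remaining factor is small so rarely that a finite-state strategy can steer around its zeros.

Section 2 fixes the programming model and lists the results we quote. Section 3.1 treats single-path loops. Sections 3.2 and 3.3 construct periodic executions, and Section 3.4 derives the main theorems. Section 4 gives examples and shows why the restrictions are needed.

**Related Work.** Fixed point iterations over closed forms appear in [27, 20, 17]. All polynomial invariants of affine programs without guards are computed by Hrushovski, Ouaknine, Pouly and Worrell [16], building on [11]. Ait El Manssour et al. [1] extend this to control flow governed by one counter. Both [16] and [1] allow singular assignments. We do not, but our guards may be arbitrary polynomials in all the variables, and our assignments need not be affine.

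Müller-Olm and Seidl [22] handle disequality guards for invariants of a prescribed degree; see also [4]. Müllner, Moosbrugger and Kovács [23] prove that computing all invariants of a single-path polynomial loop is Skolem-hard. Whang [28] decides whether an orbit under finitely many automorphisms is finite, and asks whether orbit closures are computable. For automorphisms of affine space over $\mathbb Q$, Theorem 17 reduces this question to orbits of closed sets under one automorphism.

Path schemes come from flat acceleration [2], and our induction on dimension resembles the Karp–Miller construction [18]. Polynomial automorphisms are treated $p$-adically in [3, 5, 26, 7]. Section 3.2 adapts the determinant method of [6, 15]; compare [9] for $p$-adic analytic sets.

## 2 Preliminaries

### 2.1 Programming Model and Invariants

A *state* is a point of $\mathbb C^m$. A set of states is *closed* if it is the zero set of an ideal of $\mathbb Q[x]=\mathbb Q[x_1,\dots,x_m]$. A closed set is *irreducible* if its ideal is prime. Closure, density and dimension of sets of states refer to this topology.

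**Definition 1.** An *invertible program* is a finite directed multigraph, whose vertices are called *locations*, with an initial location $q_0$ and a closed set $X_0$ of initial states. Each edge $e$ carries a *guard* $P_e\in\mathbb Q[x]$ and an *assignment* $f_e$, which is a polynomial map over $\mathbb Q$ with a polynomial inverse. The edge can be taken from a state $x$ if $P_e(x)\neq0$, and leads to $f_e(x)$. The *invariant ideal* at a location is the ideal of all polynomials vanishing on the states reachable there.

From now on, programs are invertible. Conjunctions of disequalities are expressed by products, and disjunctions by parallel edges. Symbolic initial values are expressed by extra variables that never change. An equality test, such as the exit condition of a loop guarded by $P\neq0$, is not part of the model.

**Example 2.** Start in $(0,1,0)$ and repeat the branches

- if $x_1\neq2$: $(x_1,x_2,x_3):=(x_1+1,\;2x_2,\;x_3)$,
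- if $x_1\neq0$: $(x_1,x_2,x_3):=(x_1-1,\;x_2/2,\;x_3+x_2)$.

The invariant ideal is $\langle x_1(x_1-1)(x_1-2),\;2x_2-x_1^2-x_1-2\rangle$. Without the guards it is zero.

For a path $u$, let $f_u$ be the composition of its assignments. Let $P_u$ be the product of its guards, each pulled back to the start of $u$. Thus $u$ can be executed from $x$ exactly when $P_u(x)\neq0$. For any set $X$ of states put
$$\operatorname{Post}_u(X)=\overline{\{f_u(x): x\in X,\ P_u(x)\neq0\}}.$$
Since $P_u\neq0$ is an open condition,
$$\operatorname{Post}_u(\overline X)=\operatorname{Post}_u(X).\tag{1}$$

A path $u$ is *enabled on* an irreducible set $Y$ if $P_u$ does not vanish identically on $Y$. Then $\operatorname{Post}_u(Y)=f_u(Y)$; otherwise $\operatorname{Post}_u(Y)$ is empty. An infinite path is enabled if all its finite prefixes are.

A *cycle* is a closed path, not necessarily simple. A *scheme with $d$ stars* is a set of paths $u_0w_1^*u_1\cdots w_d^*u_d$ starting at $q_0$, where the $w_i$ are cycles. A *refinement* of a program is a program with a graph homomorphism to it that preserves guards and assignments. Paths of a refinement project to paths with the same effect.

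### 2.2 Restricted Power Series

Let $p$ be an odd prime and $n=(n_1,\dots,n_s)$. The ring $\mathbb Z_p\langle n\rangle$ consists of the power series over $\mathbb Z_p$ whose coefficients tend to zero. The norm $\|f\|$ is the largest $p$-adic absolute value of a coefficient, and is multiplicative.

For $f\neq0$, write $f=p^\nu f_0$ with $\|f_0\|=1$, and let $D(f)$ be the total degree of $f_0 \bmod p$. Then $D(fg)=D(f)+D(g)$. Both $D$ and the norm are locally constant on the non-zero series. A series that vanishes on a non-empty open subset of $\mathbb Z_p^s$ is zero.

An affine form $a\cdot n-c$ over $\mathbb Z_p$ is *primitive* if some $a_i$ is a unit. Its zero set in $\mathbb Z_p^s$ is a *hyperplane*. A change of coordinates shows that a series vanishing on the hyperplane is divisible by the form. We write $[k]=\{0,\dots,k-1\}$.

**Theorem 3 (quoted results).**

(a) [8] Given a finitely generated field of characteristic zero and finitely many of its elements, there are, for infinitely many $p$, embeddings of the field in $\mathbb Q_p$ that send these elements into $\mathbb Z_p$.

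(b) [5, 26] If $f\in\mathbb Z_p\langle X_1,\dots,X_m\rangle^m$ and $f\equiv X \pmod p$, there is $\Phi\in\mathbb Z_p\langle X,n\rangle^m$ such that $\Phi(X,n)$ is the $n$-th iterate of $f$ for every $n\in\mathbb N$.

(c) [13] The multiplicities of a non-zero polynomial of degree $d$ over $\mathbb F_p$ at the points of $\mathbb F_p^s$ sum to at most $dp^{s-1}$.

(d) [25] Let $s\geq2$ and $\epsilon>0$. An irreducible polynomial of degree $d\geq2$ in $\mathbb Q[n]$ has $O_{d,s,\epsilon}(k^{s-3/2+\epsilon})$ zeros in $[k]^s$.

(e) [14] A finitely generated group of polynomial growth has a nilpotent subgroup of finite index.

Part (d) is usually stated for absolutely irreducible polynomials. In the remaining case, the rational zeros lie on two conjugate components. They then lie in a variety of bounded degree and codimension two, and there are $O_{d,s}(k^{s-2})$ of them.

## 3 Invertible Programs

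### 3.1 Loops with a single path

For a closed set $X$ and a cycle $w$, put
$$\operatorname{Acc}(X,w)=\overline{\bigcup_{j\geq0}\operatorname{Post}_{w^j}(X)}.$$
Its ideal is the invariant ideal of the single-path loop **while** $P_w\neq0$ **do** $x:=f_w(x)$, started in $X$.

**Definition 4.** A cycle $w$ is *P-solvable* if the coordinates of all iterates of $f_w$ span a finite-dimensional $\mathbb Q$-vector space. A program is *triangular* if every assignment has the form $x_i:=a_ix_i+Q_i(x_1,\dots,x_{i-1})$ for $1\leq i\leq m$, with $a_i\in\mathbb Q\setminus\{0\}$.

All cycles of affine programs and of triangular programs are P-solvable.

**Proposition 5.** Let $w$ be P-solvable. With an oracle for the Skolem problem, one can decide whether $w^\omega$ is enabled on a given irreducible set, and compute $\operatorname{Acc}(X,w)$. For triangular programs no oracle is needed.

*Proof.* By decomposing $X$, we may assume that it is irreducible. The polynomials $P_w\circ f_w^j$ satisfy a linear recurrence over $\mathbb Q$, which linear algebra finds. Their residues modulo the ideal of $X$ lie in a computable finite-dimensional space. The sum of the squares of their coordinates is a linear recurrence sequence. It vanishes at $j$ exactly when $w$ is not enabled on $f_w^j(X)$.

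If it has a least zero $j$, then $\operatorname{Acc}(X,w)=X\cup\dots\cup f_w^j(X)$. If it has none, the guard does not affect the closure, which is computed from closed forms by elimination [19, 20].

In the triangular case the characteristic roots are rational. The even and the odd subsequence are then each zero or have a dominant term, which gives a computable bound on the first zero. ∎

### 3.2 Small values of restricted power series

A hyperplane can contain $k^{s-1}$ points of $[k]^s$. We show that a series which vanishes on no hyperplane is small at far fewer points. The first lemma is a variant of an estimate of Oesterlé [24].

**Lemma 6.** Let $f\neq0$ and let $k$ be a power of $p$. At most $D(f)k^{s-1}$ points $n\in[k]^s$ satisfy $|f(n)|<k^{-D(f)}\|f\|$.

*Proof.* Assume $\|f\|=1$ and use induction on $k$. For $k=1$ there is one point, and it does not qualify if $D(f)=0$.

Let $k>1$. For $a\in[p]^s$ put $f_a(n)=f(a+pn)$, and let $\mu_a\leq D(f)$ be the multiplicity of $f \bmod p$ at $a$. Some coefficient of $f_a$ of degree $\mu_a$ has absolute value $p^{-\mu_a}$, and all coefficients of higher degree are smaller. Hence $\|f_a\|\geq p^{-\mu_a}$ and $D(f_a)\leq\mu_a$.

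If $a+pn$ qualifies, it follows that $|f_a(n)|<(k/p)^{-D(f_a)}\|f_a\|$. By induction and Theorem 3(c), the number of qualifying points is at most $\sum_a\mu_a(k/p)^{s-1}\leq D(f)k^{s-1}$. ∎

**Proposition 7.** Let $s\geq2$, and let $\mathcal K\subseteq\mathbb Z_p\langle n\rangle$ be a compact set, no member of which vanishes on a hyperplane. There is an integer $A\geq1$ such that, uniformly in $f\in\mathcal K$ and in powers $k$ of $p$,
$$\#\{n\in[k]^s: k^A\text{ divides }f(n)\}=O(k^{s-5/4}).$$

*Proof.* In the members of $\mathcal K$, substitute for one variable an affine function of the others with coefficients in $\mathbb Z_p$. The resulting series form a compact set $\mathcal K'$. Neither $\mathcal K$ nor $\mathcal K'$ contains $0$. So there is an integer $D\geq1$ with $D(f)\leq D$ and $\|f\|\geq p^{-D}$ on both sets.

Choose an integer $E$ so large that $\tau=32s^2E$ and $N=E^s$ satisfy $D\tau^{s-1}\leq N/2$. Put $A=\tau+2D+1$. We may assume that $k$ is large. Let $r$ be the least power of $p$ with $r\geq k^{1/(8s)}$. Fix $f=p^\nu f_0\in\mathcal K$ with $\|f_0\|=1$, and call the points to be counted *solutions*. At each solution, $r^\tau$ divides $f_0$.

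*The solutions in one residue class lie on a hypersurface.* Fix a class $a \bmod r$ and let $I=(n_1-a_1,\dots,n_s-a_s)$. The $\mathbb Z_p$-module $M=\mathbb Z_p\langle n\rangle/(I^\tau,f_0)$ is finitely generated. If $f_0 \bmod p$ has multiplicity $\mu\leq D$ at $a$, then $\dim M/pM$ is the number of monomials with degree in $[\tau-\mu,\tau)$. This is at most $D\tau^{s-1}$. By Nakayama's lemma, $M$ has at most $N/2$ generators.

Take $N$ solutions in the class, and evaluate at them the $N$ monomials whose exponents are all below $E$. Modulo $r^\tau$, evaluation at these solutions factors through $M$. The resulting integer matrix is therefore congruent modulo $r^\tau$ to a matrix over $\mathbb Z_p$ of rank at most $N/2$. Its determinant is divisible by $r^{\tau\lceil N/2\rceil}\geq k^{2sEN}$, but has ordinary absolute value at most $N!\,k^{sEN}$. So the determinant is zero. This holds for every choice of solutions. Hence some non-zero polynomial over $\mathbb Q$ of degree at most $sE$ vanishes on all solutions in the class.

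*Counting on that hypersurface.* By Theorem 3(d), each non-linear irreducible factor has $O(k^{s-11/8})$ zeros in $[k]^s$. A linear factor with an integer zero can be scaled to a primitive form. Eliminating a variable with unit coefficient turns $f$ into a member of $\mathcal K'$. Since $A>2D$, Lemma 6 leaves at most $Dk^{s-2}$ solutions on this factor.

There are $r^s=O(k^{1/8})$ classes, so the total is $O(k^{s-5/4})$. ∎

### 3.3 Periodic executions that avoid the guards

**Definition 8.** A program is *tight* for a family $(Z_q)$ of irreducible sets if it is strongly connected, and each edge $e\colon q\to q'$ is enabled on $Z_q$ and satisfies $f_e(Z_q)=Z_{q'}$. An irreducible set $Y\subseteq Z_q$ *fills* the program if, at some location $q'$, the states reachable from $Y$ at $q$ are dense in $Z_{q'}$.

By (1) and strong connectivity, density then holds at every location. This subsection proves the following.

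**Proposition 9.** Suppose that $Y\subsetneq Z_q$ fills a tight program. There are cycles $u,w$ at $q$ such that $uw^\omega$ is enabled on $Y$, the sets $f_w^j(f_u(Y))$ for $j\geq0$ are pairwise distinct, and $f_u(Y)$ also fills the program.

**A compact group.** Apply Theorem 3(a) to the function field of $Y$. We obtain an odd prime $p$ such that all $f_e^{\pm1}$ have coefficients in $\mathbb Z_p$. We also obtain $y\in\mathbb Z_p^m$ such that a polynomial over $\mathbb Q$ vanishes at $y$ exactly when it vanishes on $Y$.

Refine the program by storing a pair $(\xi,J)\in(\mathbb Z/p^2)^m\times\mathrm{GL}_m(\mathbb F_p)$ in the location. An edge $e$ changes the pair to $(f_e(\xi),f_e'(\xi)J)$, where $f_e'$ is the Jacobian matrix. Keep the part of the graph reachable from $(q,y,\mathrm{Id})$. Edges act bijectively on pairs, so this part is strongly connected. It is tight, and $Y$ still fills it because $Z_q$ is irreducible. We work in this refinement and call its base location $q$ again.

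Every cycle $c$ at $q$ now satisfies
$$\hat f_c(X):=\frac{f_c(y+pX)-y}{p}\equiv X\pmod p.$$
Let $\mathcal D_j$ be the set of tuples in $\mathbb Z_p\langle X\rangle^m$ congruent to $X$ modulo $p^j$. Under composition, $\mathcal D_1$ is a complete topological group. The $\mathcal D_j$ are normal in it, and $\mathcal D_j/\mathcal D_{j+1}$ is abelian of exponent $p$. Theorem 3(b) defines powers with exponents in $\mathbb Z_p$.

For each location $q'$ fix a path $\alpha_{q'}$ from $q$ to $q'$ and a path $\beta_{q'}$ back, both empty if $q'=q$. List as $c_1,\dots,c_b$ the cycles $\alpha_{q'}\beta_{q'}$ and, for edges $e\colon q'\to q''$, the cycles $\alpha_{q'}e\beta_{q''}$. The group generated by the $f_{c_i}$ contains $f_c$ for every cycle $c$ at $q$.

Let $t_i=(\hat f_{c_i},\mathbf e_i)\in\mathcal D_1\times\mathbb Z_p^b$, where $\mathbf e_i$ is the $i$-th unit vector. Let $F$ be the group generated by the $t_i$, and $G$ its closure. Modulo each $p^j$, the group $F$ is finitely generated, solvable and torsion, hence finite. So $G$ is compact.

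Write $g=(\hat g,\pi(g))$ for $g\in G$, and put
$$gy=y+p\hat g(0),\qquad z(g)=(\hat g(0),\pi(g))\in\mathbb Z_p^{m+b}.$$
Each $g\in F$ acts on states as a polynomial automorphism over $\mathbb Q$ that preserves $Z_q$, and $\pi(g)\in\mathbb Z^b$.

A *move* is an element of $F$ together with a cycle at $q$ that has the same action on states. Every cycle at $q$ underlies a move. The $t_i$ are moves, and so are products of moves, executed from right to left.

We now merge the guards. Let $P$ be the product of $P_e\circ f_{\beta_{q'}}^{-1}$ over all edges $e$, where $q'$ is the source of $e$, scaled to have integer coefficients. It does not vanish identically on $Z_q$. Put $\phi(g)=P(gy)$. Since $Y$ fills the program, $\phi\neq0$.

For a move $\gamma$, complete each proper prefix of its cycle by the appropriate $\beta_{q'}$, and choose an element of $F$ acting as the completed cycle. These elements form the set $\mathcal C(\gamma)$ of *checkpoints*. Its size is at most the length of the cycle, and for $g\in F$,
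$$\phi(hg)\neq0\text{ for all }h\in\mathcal C(\gamma)\quad\Longrightarrow\quad\gamma\text{ is enabled on }gY.\tag{2}$$

**Factoring the guard.** Extend the generators periodically by $t_{i+b}=t_i$. For $L\geq1$ and $n\in\mathbb Z_p^{Lb}$ put
$$T_L(n)=t_1^{n_1}t_2^{n_2}\cdots t_{Lb}^{n_{Lb}}\in G.$$
Call $\psi\colon G\to\mathbb Z_p$ *analytic* if, for every $L$, the function
$$\psi_{L,h,g}(n)=\psi(hT_L(n)g)$$
is a series in $\mathbb Z_p\langle n\rangle$ that depends continuously on $(h,g)\in G^2$. Call it *Lipschitz* if also $\|\psi_{L,h,g}-\psi_{L,h,g'}\|\leq|z(g)-z(g')|$ in the maximum norm.

By Theorem 3(b), the functions $g\mapsto Q(gy)$ and $g\mapsto Q(g^{-1}wgy)$ are analytic for $Q\in\mathbb Z[x]$ and $w\in F$. Those of the first kind, including $\phi$, are Lipschitz. Products and translates of analytic functions are analytic.

**Lemma 10.** Let $\psi\neq0$ be analytic.

(a) There is $L_0$ such that $\psi_{L,h,g}\neq0$ for all $L\geq L_0$ and all $h,g$.

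(b) The product of $\psi$ with another non-zero analytic function is non-zero.

(c) There is a finite set $U$ of moves such that for each $g\in G$, some $u\in U$ has $\psi(ug)\neq0$.

*Proof.* The sets $\{(h,g):\psi_{L,h,g}=0\}$ are closed and decrease with $L$. Their intersection is empty, because the values of the $T_L$ include the dense subgroup $F$. Compactness gives (a). Part (b) follows since $\mathbb Z_p\langle n\rangle$ is a domain.

For (c), each $\psi_{L_0,1,g}$ is non-zero at some $n\in\mathbb N^{L_0b}$. The move $T_{L_0}(n)$ then works on a neighbourhood of $g$, and finitely many such neighbourhoods cover $G$. ∎

**Lemma 11.** There are finitely many primitive affine forms $\ell_j$ on $\mathbb Z_p^b$, a Lipschitz analytic function $\psi$, and $L\geq2$ such that
$$\phi(g)=\psi(g)\prod_j\ell_j(\pi(g))$$
and no $\psi_{L,h,g}$ vanishes on a hyperplane.

*Proof.* Start with $\psi=\phi$. Suppose that for every $L\geq2$ some $\psi_{L,h,g}$ vanishes on a hyperplane. We show how to remove one factor.

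*Step 1: the hyperplane comes from $\pi$.* Let $L>L_0$, and let $\psi_{L,h,g}$ vanish on the hyperplane $a\cdot n=c$. We claim that $a_i=a_{i+b}$ whenever a unit coefficient occurs at some position outside the open interval $(i,i+b)$.

Set the variables in that interval to zero. The unit coefficient ensures that the hyperplane still has a point. The powers of $t_i$ and $t_{i+b}$ merge, so $T_L(n)=T_{L-1}(n')$, where $n'_i=n_i+n_{i+b}$ and the other remaining exponents are unchanged. If $a_i\neq a_{i+b}$, we can solve the equation for $n_{i+b}\in\mathbb Z_p$ for all $n'$ near the image of that point. Then $\psi_{L-1,h,g}$ vanishes on an open set, contrary to Lemma 10(a). This proves the claim.

Let $a_{i_0}$ be a unit. By the claim, all positions congruent to $i_0$ modulo $b$ carry this unit. There are at least two of them, and an interval $(i,i+b)$ contains at most one. So the claim applies to every $i$. The hyperplane therefore has the form $\ell(\pi(hT_L(n)g))=0$ with $\ell$ primitive.

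*Step 2: vanishing on $G$.* Let $\Xi_L$ be the set of triples $(h,g,\ell)$, with $\ell$ primitive, such that $\psi_{L,h,g}$ vanishes on the hyperplane $\ell(\pi(hT_L(n)g))=0$. These sets are non-empty and decrease with $L$. They are closed, because a point of a limit hyperplane can be moved onto nearby hyperplanes by adjusting a coordinate with unit coefficient. By compactness, they have a common element $(h,g,\ell)$.

Let $g^*\in G$ satisfy $\ell(\pi(g^*))=0$. Approximate it by elements $h\gamma g$ with $\gamma\in F$. Choose $i$ such that the $i$-th coefficient of $\ell$ is a unit, and replace $\gamma$ by $t_i^\sigma\gamma$, with $\sigma\in\mathbb Z_p$ chosen so that $\ell\circ\pi$ vanishes exactly. The exponents $\sigma$ tend to zero. The corrected elements have the form $hT_L(n)g$, so $\psi$ vanishes at them. Hence $\psi(g^*)=0$.

*Step 3: division.* For all $L,h,g$, the primitive form $\lambda(n)=\ell(\pi(hT_L(n)g))$ now divides $\psi_{L,h,g}$. If $f=\lambda v$ and $\tilde f=\tilde\lambda\tilde v$ are two such factorizations, then $\lambda(v-\tilde v)=(f-\tilde f)-(\lambda-\tilde\lambda)\tilde v$. Therefore
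$$\|v-\tilde v\|\leq\max(\|f-\tilde f\|,\|\lambda-\tilde\lambda\|).$$
So the quotients depend continuously on $(h,g)$ and satisfy the Lipschitz bound.

Define $\psi^*(g)$ as the value at $0$ of the quotient of $\psi_{1,1,g}$. This function is continuous, and $\psi=(\ell\circ\pi)\psi^*$. The function $\psi^*(hT_L(n)g)$ agrees with the corresponding quotient off a hyperplane, hence everywhere. Thus $\psi^*$ is analytic and Lipschitz, and we continue with it.

Fix $L_1$ with $\phi_{L_1,1,1}\neq0$. Each division lowers $D(\psi_{L_1,1,1})$ by one, so the process stops. ∎

**Elements that move $Y$.** Let $\Gamma$ be the permutation group that $F$ induces on $\{gY:g\in F\}$. It is infinite, since these are proper closed subsets of $Z_q$ with dense union.

**Lemma 12.** Let $g,w\in F$.

(a) If $wgY\neq gY$, the sets $w^jgY$ for $j\geq0$ are pairwise distinct.

(b) If $w$ is non-trivial in $\Gamma$, there is an analytic $\theta_w\neq0$ such that, for all $g\in F$, $\theta_w(g)\neq0$ implies $wgY\neq gY$.

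(c) If $\Gamma$ has polynomial growth, it has a non-zero homomorphism to $\mathbb Z$.

*Proof.* We have $wgY=gY$ exactly when $Q(g^{-1}wgy)=0$ for all $Q\in\mathbb Z[x]$ vanishing on $Y$. This gives (b).

If $w^N$ fixes $gY$ for some $N\geq1$, the series $Q(g^{-1}w^ngy)$ vanish on $N\mathbb Z$, whose closure is open. So they vanish at $n=1$, which gives (a).

For (c), Theorem 3(e) gives $N$ and $d$ such that every iterated commutator $[g_1^{n_1},\dots,g_d^{n_d}]$ with $n\in N\mathbb Z^d$ is trivial in $\Gamma$. The argument for (a) extends this to $n=(1,\dots,1)$. Thus $\Gamma$ is nilpotent. Being infinite and finitely generated, it has infinite abelianization. ∎

**Drifting away from the affine factors.** A finite product of polynomials $P\circ h$ with $h\in F$ does not vanish identically on $Z_q$. Since $Y$ fills the program, there are moves $\gamma_1,\gamma_2,\dots$, each enabled on $Y$, with
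$$\phi(h\gamma_i)\neq0\quad\text{for all }h\in F\text{ of word length at most }i.\tag{3}$$

Let $\ell_1,\dots,\ell_R$ be those forms of Lemma 11 that have a zero in $\mathbb Z^b$. The others never vanish on $\pi(F)$. The integer zeros of $\ell_j$ form a coset of a subgroup $\Lambda_j$, and $\mathbb Z^b/\Lambda_j$ is free because it embeds in $\mathbb Z_p$.

By (3), the $\ell^1$-distance from $\pi(\gamma_i)$ to this coset exceeds $i$. Hence the image of $\pi(\gamma_i)$ in $\mathbb Z^b/\Lambda_j$ leaves every finite set. Along a subsequence, some coordinate of it tends to $+\infty$ or to $-\infty$. Passing to subsequences preserves (3). We thus obtain homomorphisms $a_j\colon F\to\mathbb Z$ and integers $d_j$, for $1\leq j\leq R$, with
$$\ell_j(\pi(g))=0\ \Rightarrow\ a_j(g)=d_j,\qquad\qquad a_j(\gamma_i)\to+\infty\quad(i\to\infty).\tag{4}$$

Take a move $\delta=\gamma_i$ with $i$ large, so that all $a_j(\delta)\geq1$. If $\Gamma$ has polynomial growth, we add to the list a non-zero homomorphism $a_0\colon F\to\Gamma\to\mathbb Z$. We can arrange $a_0(\delta)\geq1$ as well, by multiplying $\delta$ by a generator and changing the sign of $a_0$ if necessary. For large $i$ this preserves the other inequalities.

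Fix $\psi$ and $L$ from Lemma 11. For a power $k$ of $p$, a *$k$-block* is a move
$$B=t\,\delta^{Ck}\,T_L(n),\qquad t\in\{1,t_1,\dots,t_b\},\quad n\in[k]^{Lb}.$$
The integer $C$ is independent of $k$, and so large that $a_j(B)\geq1$ for all blocks and all $a_j$ in the list. Proportions of blocks refer to the uniform distribution on the pairs $(t,n)$. A $k$-block has $O(k)$ checkpoints.

**Steering around the zeros of $\psi$.** The series $\psi_{L,h,g}$ form a compact set. Proposition 7 gives $A$ such that, uniformly in $h,g\in G$,
$$k^A\text{ divides }\psi(hBg)\text{ for a proportion }O(k^{-5/4})\text{ of the $k$-blocks }B.\tag{5}$$

For $g\in F$ we use three notions.

- A $k$-block $B$ is *clear at $g$* if $k^A\nmid\psi(hg)$ for all $h\in\mathcal C(B)$.
- The element $g$ is *$k$-safe* if the proportion of $k$-blocks not clear at $g$ is at most $k^{-1/8}$.
- The element $g$ is *$k$-deep* if $a_j(hg)>d_j$ for $1\leq j\leq R$ and all checkpoints $h$ of all $k$-blocks.

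By (2), (4) and Lemma 11,
$$g\text{ is $k$-deep and $B$ is clear at }g\ \Longrightarrow\ B\text{ is enabled on $gY$ and $Bg$ is $k$-deep.}\tag{6}$$

Let $k'\in\{k,pk\}$, and let $g\in F$ be arbitrary. Sum (5) over the checkpoints of a fixed $k'$-block. This block fails to be clear at $Bg$ for a proportion $O(k^{-1/4})$ of the $k$-blocks $B$. Now average over the $k'$-blocks and apply Markov's inequality. For a constant $C'\geq2$ and $\varepsilon_k=C'k^{-1/8}$, we get
$$Bg\text{ is $k$-safe and $pk$-safe for all but a proportion }\varepsilon_k/2\text{ of the $k$-blocks }B.\tag{7}$$
From now on $k$ is so large that $\varepsilon_k<1$.

The *class* of $g$ is $z(g) \bmod k^A$. It determines the class of $Bg$. Since $\psi$ is Lipschitz, it also determines which $k$-blocks are clear at $g$.

Let $\mathcal G_k$ be the graph whose vertices are the $k$-safe classes. It has an arc labelled $B$ from the class of $g$ to that of $Bg$ whenever $B$ is clear at $g$ and $Bg$ is $k$-safe. There are at most $k^{A(m+b)}$ vertices. By (7), at each vertex all but a proportion $\varepsilon_k$ of the blocks label outgoing arcs. By (6), every walk from the class of a $k$-safe, $k$-deep element $g$ is enabled on $gY$.

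This graph already supplies periodic executions. Two lemmas ensure that they have the other properties required in Proposition 9.

**Lemma 13.** If $g$ is $k$-safe and $k$-deep, then $gY$ fills the program.

*Proof.* Following arcs of $\mathcal G_k$ makes all $a_j$ as large as we wish. By (7), one further clear block leads to a $pk$-safe element, which we can thus take to be $pk$-deep. Repeating this, we reach by enabled moves a $k'$-safe, $k'$-deep element $g'$, for any power $k'\geq k$ and with all $a_j(g')$ arbitrarily large.

Let $Q\in\mathbb Z[x]$ not vanish identically on $Z_q$. The analytic function $h\mapsto Q(hy)$ is non-zero, because $Y$ fills the program. Take $U$ for it from Lemma 10(c), and let $H$ be the set of all checkpoints of moves in $U$.

For large $k'$, (5) and safety give a block $B$ that is clear at $g'$ and has $\psi(hBg')\neq0$ for all $h\in H$. If the $a_j(g')$ are large, (4) gives $\phi(hBg')\neq0$ as well. Every $u\in U$ is then enabled on $Bg'Y$, and $Q(uBg'y)\neq0$ for one of them. So $Q$ does not vanish on all states at $q$ reachable from $gY$. ∎

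**Lemma 14.** For some $k$, every vertex of $\mathcal G_k$ has a walk to a closed walk whose product is non-trivial in $\Gamma$.

*Proof.* Every vertex has an outgoing arc. If $\Gamma$ has polynomial growth, $a_0$ is positive on every non-empty closed walk, and we are done.

Suppose that $\Gamma$ does not have polynomial growth and that the lemma fails. For every large $k$, the graph $\mathcal G_k$ then has a strongly connected component that no arc leaves, and in which all closed walks are trivial in $\Gamma$. Fix a vertex of it. The product in $\Gamma$ along a walk from this vertex depends only on the endpoint. These products form a set $\Sigma\subseteq\Gamma$ with $|\Sigma|\leq k^{A(m+b)}$. For each $\sigma\in\Sigma$, we have $B\sigma\in\Sigma$ for all but a proportion $\varepsilon_k$ of the blocks.

We now use a standard isoperimetric argument [10]. The function $\nu(g)=|g\Sigma\setminus\Sigma|/|\Sigma|$ is subadditive and satisfies $\nu(g^{-1})=\nu(g)$. Its mean over the blocks is at most $\varepsilon_k$. So some $B=\delta^{Ck}T_L(n)$ has $\nu(B)+\sum_{i=1}^b\nu(t_iB)\leq(b+1)\varepsilon_k$. Hence $\nu(t_i)\leq(b+1)\varepsilon_k$ for all $i$.

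Every $g\in\Gamma$ of word length at most $1/(2(b+1)\varepsilon_k)$ therefore has $|g\Sigma\cap\Sigma|\geq|\Sigma|/2$. Since $\sum_{g\in\Gamma}|g\Sigma\cap\Sigma|=|\Sigma|^2$, there are at most $2k^{A(m+b)}$ such elements. The radius is a constant times $k^{1/8}$, and $k$ runs through all large powers of $p$. So $\Gamma$ has polynomial growth, a contradiction. ∎

*Proof of Proposition 9.* Fix $k$ from Lemma 14. For each vertex $v$, choose a walk from $v$ with product $V_v$, followed by a closed walk whose product $W_v$ is non-trivial in $\Gamma$. By Lemmas 10(b) and 12(b), the analytic function
$$\theta(g)=\prod_{v}\ \prod_{k\text{-blocks }B}\theta_{W_v}(V_vBg)$$
is non-zero. Take $U$ for it from Lemma 10(c).

By (2), (3) and (4), we can choose $i$ so large that the following holds for every $\eta\in U$ and every $k$-block $B$: the move $B\eta\gamma_i$ is enabled on $Y$ and is $k$-deep. Choose $\eta\in U$ with $\theta(\eta\gamma_i)\neq0$. By (7), choose $B$ such that $B\eta\gamma_i$ is $k$-safe. Let $v$ be its class, and put $g=V_vB\eta\gamma_i$.

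Let $u$ and $w$ be the cycles underlying $g$ and $W_v$. By (6), $uw^\omega$ is enabled on $Y$. Since $\theta_{W_v}(g)\neq0$, Lemma 12 shows that the sets $W_v^jgY$ are pairwise distinct. Finally, $g$ is $k$-safe and $k$-deep, so $gY$ fills the program by Lemma 13. ∎

### 3.4 Loops with conditional branches

We return to arbitrary invertible programs. Algorithm 1 accelerates cycles of increasing length. Closed sets are represented by ideals, and all operations other than $\operatorname{Acc}$ are Gröbner basis computations.

**Algorithm 1.** Invariant generation by accelerating cycles

**Input:** An invertible program, and a procedure computing $\operatorname{Acc}$ for its cycles.
**Output:** The invariant ideal at every location.

```
1  X[q0] := X0;  X[q] := empty for all other q;  j := 0
2  WHILE Post_e(X[q]) is not contained in X[q'] for some edge e: q -> q' DO
3      j := j + 1
4      FOR each edge e: q -> q' DO
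5          X[q'] := X[q'] ∪ Post_e(X[q])
6      FOR each location q and each cycle w at q of length at most j DO
7          X[q] := Acc(X[q], w)
8  RETURN the ideals of the sets X[q]
```

A *run of sets* is a sequence of pairs $(q_i,Y_i)$ with $Y_i$ irreducible, joined by edges $e_i\colon q_i\to q_{i+1}$, such that $e_i$ is enabled on $Y_i$ and $Y_{i+1}=f_{e_i}(Y_i)$.

**Lemma 15.** Given an infinite run of sets with pairwise distinct pairs, some $Y_i$ fills a tight refinement from a location $q$ over $q_i$, and $Y_i\neq Z_q$.

*Proof.* Consider all refinements together with a lift of a tail of the run. For each, take the closures of the sets of states reachable from the start of that tail. Choose one for which the largest dimension $d$ of these closures is least.

Refine it once more. The new locations are the pairs $(q,Z)$, where $Z$ is an irreducible component of the closure at $q$. An edge $e\colon q\to q'$ gives an edge $(q,Z)\to(q',Z')$ if it is enabled on $Z$ and $f_e(Z)\subseteq Z'$. An edge enabled on $Y_i\subseteq Z$ is enabled on $Z$. So by (1), the tail lifts in such a way that each $Y_i$ lies in the component named by its location.

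The lift eventually stays in one strongly connected component. Restrict to it, and to a tail inside it that starts with $Y_i$. Dimensions cannot decrease along edges, so $f_e(Z)=Z'$ throughout, and the program is tight.

The states reachable from $Y_i$ lie in the sets $Z$, which have dimension at most $d$. By minimality, their closure has dimension $d$ at some location. Hence $Y_i$ fills the program. If $Y_i$ were equal to its component, so would be all later sets of the run. This is impossible because the pairs are distinct. ∎

**Theorem 16.** For every invertible program with $m$ variables and disequality guards, there are finitely many schemes with at most $m$ stars each, such that at every location the states reached along these schemes have the same closure as all reachable states.

*Proof.* Call an irreducible set $Y$ at a location *attained* if it lies in the closure of the states reached there along one scheme with at most $\dim Y$ stars. The components of $X_0$ are attained. By (1), the image of an attained set under an enabled path is attained.

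*If an attained set $Y$ fills a tight refinement from $q$, then $Z_q$ is attained.* Suppose $Y\neq Z_q$. Take $u,w$ from Proposition 9, and let $K\subseteq Z_q$ be the closure of $\bigcup_jf_w^j(f_u(Y))$. We have $f_w(K)\subseteq K$. Descending chains of closed sets stabilize and $f_w$ is invertible, so $f_w(K)=K$. Thus $f_w$ permutes the components of $K$.

The set $f_u(Y)$ has an infinite orbit, so it is not a component. It lies in a component $Y'$ of larger dimension. Appending $uw^*$ to a scheme for $Y$ shows that $Y'$ is attained. Since $Y'\supseteq f_u(Y)$, it fills the refinement. Repeating this step, we arrive at $Z_q$.

*The states reachable from an attained set $Y$ lie in finitely many attained sets.* We use downward induction on $\dim Y$. Explore the runs of sets starting from $Y$. Stop exploring at any set that lies in an attained set of larger dimension at the same location.

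Suppose that infinitely many pairs are found. König's lemma gives an infinite run of distinct pairs at which the exploration never stops. By Lemma 15 and the previous claim, one of its sets lies in an attained set of larger dimension, a contradiction. So finitely many pairs are found. Every state reachable from $Y$ lies in one of the sets found, or is reachable from one of the finitely many larger attained sets at which we stopped. The induction hypothesis covers the latter.

Applying this to the components of $X_0$ proves the theorem. ∎

**Theorem 17.** Given a procedure for $\operatorname{Acc}$, Algorithm 1 terminates on every invertible program with disequality guards and returns its invariant ideals.

*Proof.* *Correctness.* By (1), each $X[q]$ stays within the closure of the states reachable at $q$. When the loop exits, the sets $X[q]$ contain the initial states and are preserved by all edges. So they equal these closures.

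*Termination.* Suppose that the loop does not exit. Then every edge is applied, and every cycle accelerated, in all sufficiently late rounds. After finitely many rounds, the sets $X[q]$ contain the states reached along the schemes of Theorem 16. They then equal the closures of the reachable sets, and by (1) the loop exits. ∎

**Theorem 18.** If an invertible program with disequality guards has an infinite execution from a state in $\mathbb Q^m$, it has one along a path $uw^\omega$. If infinitely many states are reachable, this execution can be chosen to visit infinitely many states.

*Proof.* If finitely many states are reachable, an infinite execution repeats a location and state, and we repeat the part in between.

Otherwise König's lemma gives an infinite execution without repetition. Rational points are irreducible closed sets, so this is a run of sets. Lemma 15 and Proposition 9 extend one of its prefixes to the required execution. ∎

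**Corollary 19.** For invertible programs with disequality guards, consider computing the invariant ideals, and deciding whether all executions from a given rational state are finite.

(a) If all cycles are P-solvable, both problems can be solved with an oracle for the Skolem problem.

(b) For affine programs, each problem is Turing equivalent to the Skolem problem.

(c) For triangular programs, both problems can be solved without an oracle.

*Proof.* For the ideals, combine Theorem 17 with Proposition 5.

For termination, run two searches in parallel. One looks for an $N$ such that no path of length $N$ can be executed. The other uses Proposition 5 to look for an executable path $uw^\omega$ with $w$ non-empty. By König's lemma and Theorem 18, exactly one search succeeds. This proves (a), (c) and one direction of (b).

Conversely, after finitely many initial terms are checked and dropped, a linear recurrence sequence is the first coordinate of $M^jx_0$ for an invertible matrix $M$. Consider
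$$\textbf{while }x_1\neq0\textbf{ do }(x,c):=(Mx,\;c+1),$$
started in $(x_0,0)$. The sequence has a zero exactly when this loop terminates, and exactly when its invariant ideal is zero-dimensional. ∎

## 4 Examples and Limitations

**Why cycles must mix branches.** Accelerating each branch separately fails for two independent reasons.

**Example 20.** Let $e_1$ be $x:=-x$ and $e_2$ be $x:=1-x$, with no guards and a symbolic initial value $x_0$. The closed forms $(-1)^nx_0$ and $\frac12+(-1)^n(x_0-\frac12)$ belong to the class of [17].

Both branches are involutions. After any number of rounds of $e_1^*e_2^*$, the reachable pairs $(x_0,x)$ therefore form finitely many lines. But $e_1e_2$ is $x:=x+1$, so the invariant ideal is zero, and no round yields a fixed point. The termination theorem of [17] thus needs an additional hypothesis. The single scheme $(e_1e_2)^*$ gives the right ideal.

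**Example 21.** Start in $(1,0)$ with the branches

- $e_1$: if $x_1\neq0$: $(x_1,x_2):=(x_1-1,\;x_2+2)$,
- $e_2$: if $x_2\neq0$: $(x_1,x_2):=(x_1+1,\;x_2-1)$.

Each branch alone halts from every reachable state, so separate accelerations produce only finite sets. Accelerating $e_1e_2$ gives the line $x_1=1$. The path $e_2^\omega$ is enabled on this line, although no reachable state can execute it. The scheme $(e_1e_2)^*e_2^*$ has two stars and is dense in the plane.

**Why the restrictions are needed.** The invariant ideals tell us whether the reachable set is finite. With guards $x_i=0$ or $x_i\leq0$ in addition to disequalities, translations simulate counter machines, and finiteness is undecidable.

With disequality guards only, but with assignments $x_i:=0$, one obtains vector addition systems with resets. Finiteness is undecidable for them too [12], a fact used for the same purpose in [16]. In both extensions the invariant ideals are therefore uncomputable, already for affine assignments.

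**Complexity.** Vector addition systems are triangular invertible programs. Their finite reachable sets can have non-primitive-recursive size [21]. By Bézout's inequality, the degrees needed to generate the invariant ideals have no primitive recursive bound either. Theorem 16 bounds the number of stars in each scheme, but not the number or length of the schemes.

## 5 Conclusions

For programs with invertible polynomial assignments and disequality guards, branching and nesting create no new obstacle to computing all polynomial invariants, or to deciding termination from a given state. Both problems reduce to single-path loops, and sequences of at most $m$ such loops determine the invariants. In the affine case, the only remaining obstacle is the Skolem problem.

Two questions remain open here. One is whether $\operatorname{Acc}$ is computable for an arbitrary polynomial automorphism. The other concerns assignments such as $x:=(n+1)x$ with a loop counter $n$. They occur in [17] but have no polynomial inverse, so our theorems do not cover them.
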